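\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lap}{\boldsymbol{\Delta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\df}{\mathfrak{d}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Law}{Law}

\title{Discretely sampled Fourier modes of branching and particle systems:\\ a staircase of SPDE limit experiments}
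\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\begin{tabular}{l@{\ } p{370pt}}
\hline\\[-.4em]
\textsc{Abstract}: & The fractional stochastic heat equation with additive noise describes the fluctuations of a large branching population. We ask whether it also describes the information about the drift contained in $N$ Fourier modes of the population, sampled at $M$ equidistant times in $[0,T]$. Consider a Dawson--Watanabe process of size $n\to\infty$ on the torus, started from the uniform measure, and fix $N$ and $T$. We prove that for $n^{2^j-1}\ll M\ll n^{2^{j+1}-1}$ the data are asymptotically equivalent, in Le Cam's sense, to continuous observation of the linear SPDE at all frequencies that are sums of $2^j$ observed ones. Thus the usual spectral model is correct for $1\ll M\ll n$, and the bandwidth doubles whenever $M$ crosses one of the thresholds $n,n^3,n^7,\dots$. The same holds for a class of interacting Brownian particles on the circle and, with shifted thresholds, under Gaussian measurement errors. In the branching model we also allow $NT=n^{o(1)}$, provided that $M$ stays polynomially far from the thresholds. If $N\to\infty$, each threshold then divides the optimal asymptotic variance for the drift by $2^{2\beta+d}$, where $\beta\le1$ is the power of the Laplacian and $d$ is the dimension. An explicit estimator attains this variance.\\[.4em]
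\textsc{Keywords}: & fractional stochastic heat equation, drift estimation, discrete sampling, asymptotic equivalence, superprocess, interacting particles.\\
\textsc{MSC2020}: & 60H15, 62B15, 62M05, 60J68.\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

A linear stochastic partial differential equation (SPDE) with additive noise often enters a model through a central limit theorem. It governs the fluctuations of a branching population \cite{HS}, or of a system of weakly interacting particles \cite{FM}, around a deterministic profile. Statistical theory, in contrast, usually takes the SPDE to be exact; see the survey \cite{C18}. In the spectral approach \cite{HR}, one observes $N$ Fourier modes on a time interval $[0,T]$, and the drift is identified when $N$ or $T$ grows. This approach has been extended to nonlinear equations \cite{CGH,PS} and to discrete time \cite{PR}; for sampling in the physical domain see \cite{HT}. Our starting point is the work of Cialenco, Delgado-Vences and Kim \cite{CDK}, refined in \cite{DA}, where $N$ modes of the fractional heat equation are sampled at $M$ times. They show that the discretized maximum likelihood estimator (MLE) has the same limit law as the continuous time MLE once $M$ is large enough. Within the SPDE model, no faster sampling can improve on this.

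The same sampling scheme is used on actual particle systems. In differential dynamic microscopy one records Fourier modes of a particle density frame by frame \cite{CT}, and Gaussian likelihoods are fitted to them \cite{GHLL}. Error bounds for learning mobilities from microscopic fluctuations are given in \cite{DWZ}, and the detection of dependence between two unlabelled point clouds is studied in \cite{JWX}. However, weak convergence of a process does not imply convergence of the statistical experiment. For GARCH models \cite{W02,BWZ} and compound Poisson processes \cite{DH}, the validity of the diffusion approximation depends on the sampling frequency. We are not aware of a corresponding result for the spectral approach.

\smallskip\noindent
\textbf{Our purpose} is to determine when the experiment of \cite{CDK} is a correct description of the underlying system, and what replaces it when it is not. We treat two systems of size $n\to\infty$, both with a known flat initial state: a Dawson--Watanabe process on the torus, whose fluctuations solve the fractional heat equation, and interacting Brownian particles on the circle. They are introduced in Section~\ref{sec:setup}. Let $K_0$ be the set of the $N$ observed frequencies, and let $K_j$ be the set of sums of $2^j$ of them. We write $a\ll b$ if $a/b\to0$. For exact measurements, the results are as follows.
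\begin{enumerate}[$\rhd$]
\item In Section~\ref{sec:recover} we show that, for fixed $N,T$ and $M\gg n^{2^j-1}$, the paths of all modes in $K_j$ can be reconstructed from the data.
\item In Section~\ref{sec:simulate} we show that, for fixed $N,T$ and $1\ll M\ll n^{2^{j+1}-1}$, the data contain nothing more. They can be simulated from the modes $K_j$ of the linear SPDE, without knowledge of the drift and with vanishing error in total variation.
\item In Section~\ref{sec:main} we conclude that, in the window $n^{2^j-1}\ll M\ll n^{2^{j+1}-1}$, the data are \emph{asymptotically equivalent to continuous observation of the modes $K_j$ of the SPDE}. For the branching model we extend this to $NT=n^{o(1)}$, with $M$ polynomially far from the thresholds, and construct an efficient estimator. If $N\to\infty$, its asymptotic variance is smaller than the variance in \cite{CDK} by the factor $2^{j(2\beta+d)}$. In the same model with $N,T$ fixed, the drift can be estimated consistently if and only if $\log M/\log n\to\infty$.
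\end{enumerate}
The bounds of Sections~\ref{sec:recover} and~\ref{sec:simulate} are non-asymptotic and allow Gaussian measurement errors. The proofs of three technical lemmas, and the standard facts that we use, are collected in the Appendix.

The thresholds can be guessed as follows. The covariation of two modes $k,k'$ contains the mode $k+k'$ with a factor $n^{-1/2}$. If some modes are known at time resolution $\delta$, then their realized covariances show the sums of their frequencies in white noise of intensity $n\delta$. This corresponds to the time resolution $\sqrt{n\delta}$, and the step can be repeated as long as the resolution is small.

Several ingredients have precedents. A single square root loss of this kind is familiar from stochastic volatility \cite{H02} and from diffusions observed with noise \cite{GJ,R11}. The gain of bandwidth through higher order statistics is the principle of optical fluctuation imaging \cite{SOFI}. Our reconstruction iterates Zhou's corrected realized variance \cite{Z96}. The converse uses a feedback coupling, as in the ergodic theory of SPDEs \cite{GMR}, with a different gain on each shell $K_l\setminus K_{l-1}$.

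\smallskip\noindent
\textbf{Open problems.} At a threshold $M\asymp n^{2^j-1}$ we only show that the experiment lies between those for $K_{j-1}$ and $K_j$. We expect the new modes to be observed in white noise there. We do not determine the thresholds when $N$ or $T$ is a power of $n$. Finally, we use that a product of two eigenfunctions on the torus is a finite combination of eigenfunctions. On a general domain this fails, and the limit should be a partially observed equation.

\section{Setup of the problem and preliminary results}\label{sec:setup}

Let $\mathrm{d}x$ be the uniform probability measure on $\mathbb T^d=\bR^d/(2\pi\bZ)^d$, and let $\Lap$ be the Laplacian. The functions $h_k(x)=\cos(k\cdot x)+\sin(k\cdot x)$, $k\in\bZ^d$, form an orthonormal basis of eigenfunctions, and
\begin{equation}\label{eq:product}
h_kh_{k'}=\tfrac12\big(h_{k-k'}+h_{k'-k}+h_{k+k'}-h_{-k-k'}\big).
\end{equation}

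\noindent\textbf{Model B (branching).} Let $0<\beta\le1$, $n\ge1$, and let $\Theta\subset(0,\infty)$ be a nondegenerate compact interval. For $\theta\in\Theta$, let $\rho$ be the Dawson--Watanabe process \cite{E00}, formally the solution of
\[
\mathrm{d}\rho+\theta(-\Lap)^\beta\rho\dd t=\sqrt{\rho/n}\dd W,\qquad \rho_0=\mathrm{d}x .
\]
This is the continuous measure-valued process for which, for smooth $f$, the process $\langle\rho_t,f\rangle+\theta\int_0^t\langle\rho_s,(-\Lap)^\beta f\rangle\dd s$ is a continuous martingale with quadratic variation $n^{-1}\int_0^t\langle\rho_s,f^2\rangle\dd s$. For $R\ge1$ we put
\[
u_k(t)=\sqrt n\,\langle\rho_t-\mathrm{d}x,h_k\rangle,\quad \mu_k=\theta|k|^{2\beta},\quad K_0=\{k\in\bZ^d:|k|\le R\},\quad K_{l+1}=K_l+K_l .
\]

\noindent\textbf{Model P (particles).} Let $d=1$, and let $\Theta$ be the set of sequences $\theta_k=\theta_{-k}\ge0$, $k\neq0$, for which $\sum_k|k|^3\theta_k$ is at most a given constant. Put $\Phi_\theta(x)=\sum_k\theta_k\cos kx$. The particles $X_1,\dots,X_n$ are equally spaced at time $0$ and solve
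\[
\mathrm{d}X_a=-\frac1n\sum_{a'=1}^n\Phi_\theta'(X_a-X_{a'})\dd t+\mathrm{d}B_a,
\]
with independent Brownian motions $B_a$. Let $\rho_t$ be their empirical measure. For $k\ne0$ and an integer $R\ge2$ we put
\[
u_k(t)=k^{-1}\sqrt n\,\langle\rho_t,h_k\rangle,\qquad \mu_k=k^2(\tfrac12+\theta_k),\qquad K_l=\{k:1\le|k|\le2^lR\}.
\]

In both models $N=|K_0|$. Let $T\ge1$, $\Delta=T/M$ and $t_i=i\Delta$. The \emph{discrete experiment} $\cD$ consists of observing
\[
Y_i=(u_k(t_i))_{k\in K_0}+\eta\zeta_i,\qquad i=1,\dots,M.
\]
Here $\eta\ge0$, and the $\zeta_i$ are independent standard Gaussian vectors, independent of the system. Only $\theta$ is unknown. The \emph{continuous experiment} $\cC_j$ consists of observing, on $[0,T]$, the independent Ornstein--Uhlenbeck processes
\begin{equation}\label{eq:OU}
\mathrm{d}U_k=-\mu_kU_k\dd t+\mathrm{d}w_k,\qquad U_k(0)=0,\quad k\in K_j .
\end{equation}
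In Model B these are Fourier modes of the equation $\mathrm{d}U+\theta(-\Lap)^\beta U\dd t=\sum_kh_k\dd w_k$. Known nonzero factors in front of the $\mathrm{d}w_k$, as in \cite{CDK}, do not change $\cC_j$.

The deficiency of $\mathcal E=(\bP_\theta)$ with respect to $\mathcal E'=(\bP'_\theta)$ is
\[
\df(\mathcal E,\mathcal E')=\inf_{\mathcal K}\sup_{\theta\in\Theta}d_{TV}(\mathcal K\bP_\theta,\bP'_\theta),
\]
where $\mathcal K$ ranges over Markov kernels. Two sequences of experiments are \emph{asymptotically equivalent} if both deficiencies tend to zero \cite{LY}. Our bounds are expressed through the time scales
\begin{equation}\label{eq:scales}
\delta_0=\Delta+\eta\sqrt\Delta,\qquad \delta_{l+1}=\sqrt{n\delta_l},\qquad\text{that is,}\quad \delta_l=\big(n^{2^l-1}\delta_0\big)^{2^{-l}} .
\end{equation}

The proofs use only the following properties of the models. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_p$ for the norm of $L^p(\bP_\theta)$, and $P_l$ for the projection onto the coordinates in $K_l$. Vectors are padded with zeros when needed.

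\smallskip\noindent\textbf{Assumption A$(j,Q)$.} We have finite sets $K_0\subset\dots\subset K_{j+1}$ and a known number $Q\ge\max\{2,2^j,T,|K_{j+1}|\}$. For every $\theta$, the process $u=(u_k)_{k\in K_{j+1}}$ satisfies on $[0,T]$:
\begin{enumerate}
\item[(A1)] $u(0)=0$ and $\mathrm{d}u=(-\mu u+r)\dd t+\mathrm{d}\cM$. Here $\mu=\operatorname{diag}(\mu_k)$ with $0\le\mu_k\le Q$, the process $r$ is progressive, and $\cM$ is a continuous martingale with covariation matrix $\int_0^t\Gamma(s)\dd s$.
\item[(A2)] The $K_j\times K_j$ block of $\Gamma(t)$ equals $I+n^{-1/2}G(u(t))$, where $G$ is a linear map into symmetric matrices that does not depend on $\theta$, and
\[
Q^{-1}|P_{l+1}x|\le|P_lG(x)P_l|\le Q|P_{l+1}x|,\qquad x\in\bR^{K_{j+1}},\ 0\le l\le j .
\]
\item[(A3)] $\|u(t)\|_p+\|\Gamma(t)\|_p+\sqrt n\,\|r(t)\|_p\le Q$ for $p=2^{j+2}$.
\end{enumerate}

\begin{lemma}\label{lem:models}
Model B satisfies A$(j,Q)$ with $Q=(2^jNT)^{c}$, where $c$ depends only on $d$ and $\Theta$. Model P satisfies A$(j,Q)$ for $n>2^{j+1}R$, with $Q$ independent of $n$.
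\end{lemma}

From now on $C,C_0,C_1$ denote absolute constants, and
\[
a\lesssim b\quad\text{means}\quad a\le Q^Cb .
\]
In particular, all such bounds are uniform in $\theta$, and the exponent $C$ does not depend on $j$. We add $\zeta_i$ to the filtration $(\cF_t)$ at time $t_i$.

Order the coordinates so that each $K_l$ is an initial segment. Let $\chi$ truncate every coordinate of a vector to $[-n^{1/4},n^{1/4}]$. Let $L(x)$ be the lower triangular Cholesky factor of $I+n^{-1/2}G(\chi(x))$.

\begin{lemma}\label{lem:local}
There is $C_0$ such that the following holds under A$(j,Q)$ when $n\ge Q^{C_0}$.
\begin{enumerate}[(a)]
\item The matrix $L(x)$ is well defined, $|L(x)-I|\le1/100$, $|L(x)-I|\lesssim n^{-1/4}$, and
\begin{equation}\label{eq:triangular}
|P_l(L(x)-L(x'))|\le CQn^{-1/2}|P_{l+1}(x-x')|,\qquad 0\le l\le j .
\end{equation}
\item On an extension of the stochastic basis there are a Brownian motion $w$ in $\bR^{K_j}$ and a continuous adapted process $\bar u$, jointly independent of $(\zeta_i)$, such that $\bP_\theta(\bar u\not\equiv u)\lesssim n^{-1}$, $\bar u(0)=0$ and $\|\bar u(t)-\bar u(s)\|_2\lesssim|t-s|^{1/2}$. Moreover $y=P_j\bar u$ satisfies
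\begin{equation}\label{eq:y}
\mathrm{d}y=(-\mu y+\bar r)\dd t+L(\bar u)\dd w,\qquad |\bar r|\le|r| .
\end{equation}
\item The solution $U$ of \eqref{eq:OU} driven by this $w$ satisfies $\sup_t\|P_ju(t)-U(t)\|_2\lesssim n^{-1/4}$.
\end{enumerate}
\end{lemma}

\noindent Both lemmas are proved in Appendix~\ref{app}.

\section{Recovering the unobserved Fourier modes}\label{sec:recover}

Throughout this section we assume A$(j,Q)$. We will apply a covariance estimator $j$ times, each time to its own output. The errors of one stage are correlated with the signal of the next, and every bias is multiplied by $\sqrt n$. We therefore need a notion of accuracy that is preserved from one stage to the next.

By (A1), (A3) and the Burkholder--Davis--Gundy (BDG) inequality, we can fix $B=Q^C$ such that
\begin{equation}\label{eq:B}
\|-\mu u(t)+r(t)\|_p\le B/2,\qquad \|u(t)-u(s)\|_p\le\tfrac B2|t-s|^{1/2},\qquad\|\zeta_1\|_p\le B/2 .
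\end{equation}
Let $\delta\le1$. A \emph{$(\delta,q)$-tracker} of $x=P_lu$ is a sequence of functions $\wh x_m$ of the data, $1\le m\le T/\delta$, such that $\wh x_m$ is $\cF_{m\delta}$-measurable and, for every $\theta$,
\begin{equation}\label{eq:tracker}
\|\wh x_m-x(m\delta)\|_q\le B\sqrt\delta,\qquad
\big\|\E[\wh x_m-x(m\delta)\mid\cF_{(m-1)\delta}]\big\|_q\le B\delta .
\end{equation}
We set $\wh x_m=0$ for $m\le0$.

\begin{lemma}\label{lem:double}
There is $A=Q^C$ with the following property. Let $l<j$ and $4\le q\le p$, and suppose that $P_lu$ has a $(\delta,q)$-tracker. If $\delta'$ is a multiple of $\delta$ with $A\sqrt{n\delta}\le\delta'\le1$, then $P_{l+1}u$ has a $(\delta',q/2)$-tracker.
\end{lemma}

\begin{proof}
For vectors $a,b$ write $a\odot b=(ab^\top+ba^\top)/2$ and $a^2=a\odot a$. By (A2), the map $P_{l+1}x\mapsto P_lG(x)P_l$ is well defined and has a linear left inverse $F$ of norm at most $Q$. Let $v_m=\wh x_m-\wh x_{m-1}$. For the block $J=((m'-1)\delta',m'\delta']$ define
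\begin{equation}\label{eq:zhou}
\wh x'_{m'}=\sqrt n\,F\Big(\frac1{\delta'}\sum_{m:\,m\delta\in J}\big(v_m^2+2v_m\odot v_{m-1}\big)-I\Big).
\end{equation}
Below, $O_q(a)$ denotes a term whose $L^q$ norm is $\lesssim a$, with a constant that does not depend on $A$ or $l$.

Let $\nu_m$ be $\wh x_m-x(m\delta)$ minus its conditional mean given $\cF_{(m-1)\delta}$. Let $d_m$ be the increment of $P_l\cM$ over $[(m-1)\delta,m\delta]$, and put $g_m=d_m+\nu_m$. All three are set to zero for $m\le0$. They are martingale differences of size $O_q(\sqrt\delta)$. By \eqref{eq:B} and \eqref{eq:tracker},
\[
v_m=g_m-\nu_{m-1}+O_q(\delta).
\]
Expanding the products, and using $\nu_{m-1}^2-2\nu_{m-1}\odot g_{m-1}=d_{m-1}^2-g_{m-1}^2$, we get
\[
v_m^2+2v_m\odot v_{m-1}=d_{m-1}^2+(g_m^2-g_{m-1}^2)+2g_m\odot(d_{m-1}-\nu_{m-2})+2\nu_{m-1}\odot\nu_{m-2}+O_{q/2}(\delta^{3/2}).
\]
Now sum over the block. The second term telescopes to $O_{q/2}(\delta)$. Shifting the index by one in the first and fourth terms costs another $O_{q/2}(\delta)$. Hence the sum in \eqref{eq:zhou} equals
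\[
\int_JP_l\Gamma(t)P_l\dd t+\sum_{m\delta\in J}\psi_m+O_{q/2}(\delta+\delta'\sqrt\delta),
\]
where
\[
\psi_m=d_m^2-\int_{(m-1)\delta}^{m\delta}P_l\Gamma(t)P_l\dd t+2g_m\odot(d_{m-1}-\nu_{m-2})+2\nu_m\odot\nu_{m-1}.
\]
The $\psi_m$ are martingale differences of size $O_{q/2}(\delta)$. Their sum has conditional mean zero given $\cF_{(m'-1)\delta'}$, and it is $O_{q/2}(\sqrt{\delta\delta'})$ by the BDG inequality. Using (A2) and $\sqrt\delta\le\delta'$, we obtain
\[
\wh x'_{m'}=\frac1{\delta'}\int_JP_{l+1}u(t)\dd t+\Xi+O_{q/2}(\sqrt{n\delta}),\qquad \Xi=O_{q/2}\big(\sqrt{n\delta/\delta'}\big),
\]
with $\E[\Xi\mid\cF_{(m'-1)\delta'}]=0$. By \eqref{eq:B}, the time average alone satisfies \eqref{eq:tracker} at the scale $\delta'$, with $B/2$ in place of $B$. Since $\sqrt{n\delta}\le\delta'/A$, the term $\Xi$ is $O_{q/2}(\sqrt{\delta'}/A)$ and the last term is $O_{q/2}(\delta'/A)$. The claim follows when $A$ is a large enough power of $Q$.
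\end{proof}

\begin{theorem}\label{th:recover}
Under A$(j,Q)$ there is a function $\wh u$ of the data, with values in the paths $[0,T]\to\bR^{K_j}$, such that
\begin{equation}\label{eq:recover}
\sup_{t\le T}\|\wh u(t)-P_ju(t)\|_2\lesssim\delta_j^{1/2}.
\end{equation}
Moreover,
\[
\df(\cD,\cC_j)\lesssim(\delta_j+n^{-1/2})^{1/10}.
\]
\end{theorem}

\begin{proof}
If $4A^2\delta_j>1$, then $\wh u=0$ satisfies \eqref{eq:recover}. Suppose that $4A^2\delta_j\le1$, so that $\delta_0\le\dots\le\delta_j$. Let $\delta_0^+$ be the least multiple of $\Delta$ that is at least $\delta_0$. Let $\delta_{l+1}^+$ be the least multiple of $\delta_l^+$ that is at least $A(n\delta_l^+)^{1/2}$. Each rounding costs at most a factor $2$, and induction gives $\delta_l^+\le4A^2\delta_l\le1$ for $l\le j$.

The averages of the $Y_i$ over consecutive blocks of length $\delta_0^+$ form a $(\delta_0^+,p)$-tracker of $P_0u$. This follows from \eqref{eq:B} and $\eta(\Delta/\delta_0^+)^{1/2}\le(\delta_0^+)^{1/2}$. Applying Lemma~\ref{lem:double} $j$ times, we obtain a $(\delta_j^+,4)$-tracker $\wh x$ of $P_ju$. Then $\wh u(t)=\wh x_{\lfloor t/\delta_j^+\rfloor}$ satisfies \eqref{eq:recover}.

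We turn to the deficiency. Put $\varepsilon=\delta_j+n^{-1/2}$. Since deficiencies are at most one, we may assume that $\varepsilon\le1$ and $n\ge Q^{C_0}$. By Lemma~\ref{lem:local}(c), $\sup_t\|\wh u(t)-U(t)\|_2\lesssim\varepsilon^{1/2}$. We convert this into a bound in total variation by regenerating the fine structure of the path.

Let $\lambda\ge1$. Take a Brownian motion $w'$ and a vector $\omega\sim\cN(0,I/\lambda)$, independent of each other and of everything else. For a path $f$, let $\mathcal Tf$ be the solution $V$ of
\[
\mathrm{d}V=\lambda\,(f(t)+\omega-V)\dd t+\mathrm{d}w',\qquad V(0)=0 .
\]
Our kernel maps the data to $\mathcal T\wh u$. Girsanov's theorem, applied conditionally on $(\wh u,U,\omega)$, and Pinsker's inequality give
\begin{equation}\label{eq:T1}
d_{TV}\big(\Law(\mathcal T\wh u),\Law(\mathcal TU)\big)\lesssim\lambda\varepsilon^{1/2}.
\end{equation}

Let $V=\mathcal TU$ and $e=U+\omega-V$, so that $\mathrm{d}e=-\lambda e\dd t+\mathrm{d}U-\mathrm{d}w'$ and $\mathrm{d}V=\lambda e\dd t+\mathrm{d}w'$. The first equation shows that $\sup_t\|U(t)-V(t)\|_2\lesssim\lambda^{-1/2}$.

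Let $\mathbf P$ be the law of $(U,\omega,w')$ when $\mu=0$. We claim that $V$ is a Brownian motion under $\mathbf P$. Indeed, in each coordinate $\mathbf E\,e(t)^2=1/\lambda$, and
\[
\tfrac{\mathrm{d}}{\mathrm{d}t}\mathbf E[eV]=-\lambda\mathbf E[eV]+\lambda\mathbf E\,e^2-1=-\lambda\mathbf E[eV].
\]
Hence $\mathbf E[e(t)V(s)]=\exp(-\lambda(t-s))\,\mathbf E[e(s)V(s)]=0$ for $s\le t$. It follows that the centered Gaussian process $V$ has covariance $s\wedge t$.

The law of \eqref{eq:OU} has density
\[
\ell(f)=\exp\Big(-\frac12\sum_{k\in K_j}\Big[\mu_k\big(f_k(T)^2-T\big)+\mu_k^2\int_0^Tf_k^2\dd t\Big]\Big)
\]
with respect to Wiener measure. Thus the true law of $(U,\omega,w')$ is $\ell(U)\mathbf P$, while under the probability measure $\ell(V)\mathbf P$ the process $V$ has exactly the law of \eqref{eq:OU}. The Kullback--Leibler divergence of the first measure from the second is $\E[\log\ell(U)-\log\ell(V)]\lesssim\lambda^{-1/2}$. Therefore $d_{TV}(\Law(\mathcal TU),\Law(U))\lesssim\lambda^{-1/4}$. We combine this with \eqref{eq:T1} and take $\lambda=\varepsilon^{-2/5}$.
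\end{proof}

\section{Simulating the data from the SPDE}\label{sec:simulate}

We now show that no other use of the data reaches further. We need a Gaussian approximation of one increment of an It\^o process in the Hellinger distance $H$. Its proof, given in Appendix~\ref{app}, applies the freezing argument of \cite{FP} on dyadic scales. For Euler approximations of scalar diffusions in Le Cam's sense, see \cite{GL}.

\begin{lemma}\label{lem:hell}
Let $Z=\int_0^\Delta a_t\dd t+\int_0^\Delta\sigma_t\dd w_t$, with progressive $a,\sigma$ and $|\sigma_t-I|\le1/2$. Suppose that $\E|\sigma_t-\sigma_s|^2\le\kappa|t-s|$ and $\E|a_t-\bar a|^2\le\kappa$ for $s,t\le\Delta$, where $\bar a$ is $\cF_0$-measurable. Then
\[
\E\,H^2\big(\Law(Z\mid\cF_0),\,\cN(\bar a\Delta,\Delta I)\big)\le C\big(\kappa\Delta+\E|\sigma_0-I|^2\big).
\]
\end{lemma}

\begin{theorem}\label{th:simulate}
Under A$(j,Q)$,
\[
\df(\cC_j,\cD)\lesssim\delta_{j+1}^{-1}+\delta_0^{1/2}+n^{-1/4}.
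\]
\end{theorem}

\begin{proof}
Denote the right hand side by $\varepsilon$. We may assume that $\varepsilon\le Q^{-C}$ for any prescribed absolute constant $C$. By Lemma~\ref{lem:local}(b), we may also replace $u$ by $\bar u$ in the data. Write $\bar u_i=\bar u(t_i)$ and $y_i=y(t_i)$.

\smallskip\noindent\emph{Step 1: the kernel.} Given $V_0=0$, vectors $V_1,\dots,V_M\in\bR^{K_j}$ and $\zeta'_1,\dots,\zeta'_M\in\bR^{K_0}$, define
\begin{equation}\label{eq:Psi}
z_0=0,\qquad z_i=z_{i-1}+L(z_{i-1})(V_i-V_{i-1}),\qquad\Psi(V,\zeta')=(P_0z_i+\eta\zeta_i')_{i\le M}.
\end{equation}
The coordinates of $z_i$ outside $K_j$ are zero. The map $\Psi$ does not depend on $\theta$. Our kernel applies it to $V_i=U(t_i)$ and to independent standard Gaussian vectors $\zeta_i'$. It suffices to construct a pair $(V,\zeta')$ such that $\Psi(V,\zeta')$ is \emph{exactly} the data, and whose law is within $Q^C\varepsilon$ of the law of this input.

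\smallskip\noindent\emph{Step 2: the coupling.} Let $A_1=C_1Q^3$, with $C_1\ge1$ chosen in Step 3. Put
\[
\delta_0^-=\delta_0,\qquad\delta_{l+1}^-=(n\delta_l^-/A_1)^{1/2}.
\]
Since $\delta_0\le1\le n/A_1$, this sequence is nondecreasing. By induction, $\delta_l^-\ge\delta_l/A_1$. With $P_{-1}=0$, let
\[
S_l=P_l-P_{l-1},\qquad\gamma_l=\Delta/\delta_l^-\in(0,1],\qquad\Lambda=\sum_{l=0}^j\gamma_lS_l .
\]
The vectors $\xi_i=L(\bar u_{i-1})^{-1}\int_{t_{i-1}}^{t_i}L(\bar u)\dd w$ are martingale differences with conditional covariance at most $2\Delta I$. Starting from $e_0=z_0=0$, define recursively
\begin{equation}\label{eq:coupling}
D_i=L(\bar u_{i-1})-L(z_{i-1}),\qquad e_i=(I-\Lambda)(e_{i-1}+D_i\xi_i),\qquad z_i=y_i-e_i .
\end{equation}
Thus $z$ is pulled towards $y$, on the time scale $\delta_l^-$ in the $l$-th shell. By \eqref{eq:y},
\begin{equation}\label{eq:dz}
z_i-z_{i-1}=\int_{t_{i-1}}^{t_i}(-\mu y+\bar r)\dd t+\Lambda e_{i-1}+\big(L(z_{i-1})+\Lambda D_i\big)\xi_i .
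\end{equation}
Define $V$ by $V_0=0$ and $V_i-V_{i-1}=L(z_{i-1})^{-1}(z_i-z_{i-1})$. If $\eta>0$, put $\zeta_i'=\zeta_i+P_0e_i/\eta$. If $\eta=0$, then $\gamma_0=1$ and $P_0e_i=0$, and we put $\zeta_i'=\zeta_i$. In both cases $\Psi(V,\zeta')=(P_0y_i+\eta\zeta_i)_{i\le M}$, which is the data.

\smallskip\noindent\emph{Step 3: the errors, shell by shell.} Let $s_l=\max_i\E|P_l(\bar u_i-z_i)|^2$ for $0\le l\le j+1$. These numbers are finite and nondecreasing in $l$, and $s_l=\max_i\E|P_le_i|^2$ for $l\le j$. From \eqref{eq:coupling},
\[
S_le_i=\sum_{m\le i}(1-\gamma_l)^{i-m+1}S_lD_m\xi_m .
\]
The summands are orthogonal, and $\E|S_lD_m|^2\le CQ^2s_{l+1}/n$ by \eqref{eq:triangular}. Hence, for an absolute constant $C_1$ that does not depend on the gains,
\begin{equation}\label{eq:shell}
\E|S_le_i|^2\le C_1Q^2\,\frac{s_{l+1}}n\,\min\big\{T,\ (1-\gamma_l)^2\delta_l^-\big\}.
\end{equation}
Summing over at most $j+1\le Q$ shells gives $s_l\le A_1s_{l+1}\min\{T,\delta_l^-\}/n$.

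We first use the bound with $T$. Since $s_{j+1}\le s_j+\max_i\E|\bar u_i|^2$ and $A_1T/n\le1/2$, we get $s_{j+1}\lesssim1$ and $s_j\lesssim1/n$. The bound with $\delta_l^-$ then gives the key chain of inequalities
\begin{equation}\label{eq:chain}
\frac{s_0}{(\delta_0^-)^2}\le\frac{s_1}{(\delta_1^-)^2}\le\dots\le\frac{s_{j+1}}{(\delta_{j+1}^-)^2}\lesssim\frac1{\delta_{j+1}^2}\le\varepsilon^2 .
\end{equation}
It has three consequences:
\begin{equation}\label{eq:costs}
\E|\Lambda e_i|^2\lesssim\Delta^2\varepsilon^2,\qquad\E|\Lambda D_i|^2\lesssim\Delta\varepsilon^2,\qquad\E|P_0e_i|^2\lesssim\eta^2\Delta\varepsilon^2 .
\end{equation}
The first holds because $\gamma_l^2s_l=\Delta^2s_l/(\delta_l^-)^2$. For the second, use
\[
\gamma_l^2\,\frac{s_{l+1}}n\le\frac{\Delta s_{l+1}}{n\delta_l^-}\le\frac{\Delta s_{l+1}}{(\delta_{l+1}^-)^2}.
\]
The third follows from \eqref{eq:shell} with $l=0$ and the identity $(1-\gamma_0)\delta_0=\eta\sqrt\Delta$.

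\smallskip\noindent\emph{Step 4: the law of $V$.} We have $V_i-z_i=\sum_{m\le i}(L(z_{m-1})^{-1}-I)(z_m-z_{m-1})$. The first two terms of \eqref{eq:dz} have $L^2$ norm $\lesssim\Delta$. The third is a martingale difference of norm $\lesssim\sqrt\Delta$. Lemma~\ref{lem:local}(a) therefore gives $\|V_i-z_i\|_2\lesssim n^{-1/4}$. Together with $s_j\lesssim1/n$ and $\Delta\le\delta_0$, this yields
\begin{equation}\label{eq:Vy}
\|y(t)-V_{i-1}\|_2\lesssim\varepsilon,\qquad t\in[t_{i-1},t_i].
\end{equation}
By \eqref{eq:dz}, $V_i-V_{i-1}=\int_{t_{i-1}}^{t_i}(a_t\dd t+\sigma_t\dd w_t)$, where
\begin{align*}
a_t&=L(z_{i-1})^{-1}\big(-\mu y(t)+\bar r(t)+\Lambda e_{i-1}/\Delta\big),\\
\sigma_t&=\big(I+L(z_{i-1})^{-1}\Lambda D_i\big)L(\bar u_{i-1})^{-1}L(\bar u(t)).
\end{align*}
From Lemma~\ref{lem:local}, (A3), \eqref{eq:costs} and \eqref{eq:Vy} we obtain $|\sigma_t-I|\le1/2$ and
\[
\E|\sigma_t-\sigma_s|^2\lesssim\frac{|t-s|}n,\qquad\E|a_t+\mu V_{i-1}|^2\lesssim\varepsilon^2,\qquad\E|\sigma_{t_{i-1}}-I|^2\lesssim\Delta\varepsilon^2 .
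\]
Hence, by Lemma~\ref{lem:hell},
\[
\E\,H^2\big(\Law(V_i\mid\cF_{t_{i-1}}),\,\cN(V_{i-1}-\mu V_{i-1}\Delta,\Delta I)\big)\lesssim\Delta\varepsilon^2 .
\]
Let $\pi(v,\cdot)$ be the transition law of \eqref{eq:OU} over time $\Delta$. By \eqref{eq:gauss}, its squared Hellinger distance from $\cN(v-\mu v\Delta,\Delta I)$ is $\lesssim\Delta^2(1+|v|^2)$. Since $\|V_{i-1}\|_2\lesssim1$ and $\Delta\le\varepsilon^2$, the last display remains true with $\pi(V_{i-1},\cdot)$ in place of the Gaussian law. By convexity of $H^2$, it also remains true when we condition only on $V_1,\dots,V_{i-1}$. Summing over $i$ and applying \eqref{eq:KLS}, we conclude that
\[
d_{TV}\big(\Law((V_i)_{i\le M}),\Law((U(t_i))_{i\le M})\big)\lesssim\varepsilon .
\]

Finally, let $\eta>0$. The pair $(V,e)$ is independent of $(\zeta_i)$. Given this pair, $\zeta'$ is a standard Gaussian vector shifted by $(P_0e_i/\eta)_i$. By \eqref{eq:costs}, the expected squared length of the shift is $\lesssim\varepsilon^2$. Hence $d_{TV}(\Law(V,\zeta'),\Law(V,\zeta))\lesssim\varepsilon$, and $(V,\zeta')$ has the properties required in Step 1.
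\end{proof}

\section{Asymptotic equivalence and optimal drift estimation}\label{sec:main}

In this section $n\to\infty$, and $N,M,T,\eta$ may depend on $n$.

\begin{theorem}\label{th:main}
Fix $j\ge0$. The experiments $\cD$ and $\cC_j$ are asymptotically equivalent in each of the following cases.
\begin{enumerate}[(i)]
\item In Model B or Model P, if $N,T$ are fixed, $n^{2^j-1}\delta_0\to0$ and $n^{2^{j+1}-1}\delta_0\to\infty$. For $\eta=0$ these conditions read
\[
n^{2^j-1}\ll M\ll n^{2^{j+1}-1}.
\]
\item In Model B, if $NT=n^{o(1)}$ and $\delta_0=n^{-a+o(1)}$ for some $a\in(2^j-1,\,2^{j+1}-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:models} and \eqref{eq:scales}. In case (i), $Q$ is bounded, while $\delta_0$, $\delta_j$ and $\delta_{j+1}^{-1}$ tend to zero. In case (ii), $Q=n^{o(1)}$, while these three quantities are eventually bounded by a fixed negative power of $n$. In both cases Theorems~\ref{th:recover} and~\ref{th:simulate} show that the two deficiencies tend to zero.
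\end{proof}

\begin{remark}
Let $N,T$ be fixed. A fixed noise level $\eta>0$ does not destroy the staircase. It gives $\delta_0\asymp M^{-1/2}$, so the thresholds for $M$ become $n^2,n^6,n^{14},\dots$. At a threshold, that is, when $\delta_j\asymp1$ for some $j\ge1$, the same two theorems give $\df(\cD,\cC_{j-1})\to0$ and $\df(\cC_j,\cD)\to0$. In Model P the equivalence is nonparametric. In the $j$-th window, two potentials whose coefficients agree for $|k|\le2^jR$ cannot be distinguished asymptotically.
\end{remark}

We now return to the estimation problem of \cite{CDK}, in Model B. Let
\begin{equation}\label{eq:estimator}
\cI_j(\theta)=\frac T{2\theta}\sum_{k\in K_j}|k|^{2\beta},\qquad
\wh\theta_j=\frac{\sum_{k\in K_j}|k|^{2\beta}\big(T-\wh u_k(T)^2\big)}{2\sum_{k\in K_j}|k|^{4\beta}\int_0^T\wh u_k(t)^2\dd t},
\end{equation}
where $\wh u$ is the reconstruction of Theorem~\ref{th:recover}, and $\wh\theta_j$ is defined arbitrarily if the denominator vanishes. By It\^o's formula, $\wh\theta_j$ is the continuous time MLE of $\cC_j$ evaluated at $\wh u$.

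\begin{theorem}\label{th:efficient}
Assume case (ii) of Theorem~\ref{th:main}, and let $NT\to\infty$. Then, uniformly in $\theta\in\Theta$,
\begin{equation}\label{eq:CLT}
\cI_j(\theta)^{1/2}(\wh\theta_j-\theta)\xrightarrow{\ d\ }\cN(0,1).
\end{equation}
The estimator is efficient. Namely, for every interior point $\theta_0$ of $\Theta$ and every bounded nondecreasing $\varphi\ge0$, with $\cI_j=\cI_j(\theta_0)$,
\begin{equation}\label{eq:LAM}
\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_{\widetilde\theta}\sup_{|\theta-\theta_0|\le c\,\cI_j^{-1/2}}\E_\theta\,\varphi\big(\cI_j^{1/2}|\widetilde\theta-\theta|\big)\ \ge\ \E\,\varphi(|\cN(0,1)|),
\end{equation}
where the infimum is over all estimators in $\cD$. If $N\to\infty$, then $\cI_j/\cI_0\to2^{j(2\beta+d)}$.
\end{theorem}

\begin{proof}
For later use we allow $j$ to depend on $n$, and at first we assume only that $2^jNT\to\infty$. The set $K_j$ contains all lattice points of $\ell^1$ norm at most $2^j\lfloor R\rfloor$, and it lies in the ball of radius $2^jR$. Thus, with constants depending only on $d,\beta,\Theta$,
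\begin{equation}\label{eq:size}
|K_j|\asymp2^{jd}N,\qquad\cI_j\asymp TN^{1+2\beta/d}\,2^{j(2\beta+d)} .
\end{equation}
In $\cC_j$, the log-likelihood ratio of $\theta'$ against the true value $\theta$ is
\[
-(\theta'-\theta)\sum_{k\in K_j}|k|^{2\beta}\int_0^TU_k\dd w_k-\frac{(\theta'-\theta)^2}2\,J,\qquad J=\sum_{k\in K_j}|k|^{4\beta}\int_0^TU_k^2\dd t .
\]
For $k\ne0$, the integral $\int_0^TU_k^2\dd t$ has mean $T/(2\mu_k)+O(\mu_k^{-2})$ and variance at most $T/(2\mu_k^3)$. So $\E J=\cI_j+O(|K_j|)$ and $\operatorname{Var}J=O(\cI_j)$. By \eqref{eq:size}, $J/\cI_j\to1$ in probability, uniformly in $\theta$. The martingale central limit theorem now shows that $\cC_j$ is locally asymptotically normal with information $\cI_j$, and that its MLE satisfies \eqref{eq:CLT}.

By \eqref{eq:recover} and Lemma~\ref{lem:local}(c), replacing $\wh u$ by $U$ changes the numerator and the denominator of $\wh\theta_j$ by terms of $L^1$ norm $\lesssim\delta_j^{1/2}+n^{-1/4}$. Hence \eqref{eq:CLT} holds whenever this bound tends to zero. The H\'ajek--Le Cam theorem \cite{LY} gives \eqref{eq:LAM} for all randomized estimators in $\cC_j$. Since $\varphi$ is bounded, \eqref{eq:LAM} holds in $\cD$ whenever $\df(\cC_j,\cD)\to0$. Both requirements are met in case (ii).

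Finally, any $k\in\bZ^d$ is a sum of $2^j$ lattice points within distance $\sqrt d$ of $2^{-j}k$. So $K_j$ contains all lattice points of norm at most $2^j(R-\sqrt d)$. The limit of $\cI_j/\cI_0$ follows by comparing the sums with integrals.
\end{proof}

The exponents in Theorems~\ref{th:recover} and~\ref{th:simulate} do not depend on $j$. This gives the optimal rate also at the thresholds, and for superpolynomial sampling frequencies.

\begin{theorem}\label{th:rate}
Consider Model B, and let $b=1+\log(1/\delta_0)/\log n$.
\begin{enumerate}[(i)]
\item Suppose that $\delta_0\le n^{-a}$ for a fixed $a>0$, that $bNT=n^{o(1)}$, and that $bNT\to\infty$. Then the minimax rate for $\theta$ is
\[
v_n=T^{-1/2}\,N^{-\beta/d-1/2}\,b^{-\beta-d/2}.
\]
That is, some estimator has error $O_{\bP}(v_n)$ uniformly on $\Theta$, and none has error $o_{\bP}(v_n)$ uniformly on $\Theta$.
\item Suppose that $N,T$ are fixed and $\eta=0$. Then a consistent estimator of $\theta$ exists if and only if $\log M/\log n\to\infty$.
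\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:scales}, $\delta_l=n^{1-b2^{-l}}$.

(i) Let $j\ge0$ be the largest integer with $2^j\le b/(1+a)$, and let $j'$ be the least integer with $2^{j'}\ge b$. Then $\delta_j\le n^{-a}$ and $\delta_{j'+1}\ge n^{1/2}$, and $Q=n^{o(1)}$ at both levels. The preceding proof gives \eqref{eq:CLT} at level $j$ and \eqref{eq:LAM} at level $j'$. By \eqref{eq:size}, $\cI_j\asymp\cI_{j'}\asymp v_n^{-2}$.

(ii) If $\log M/\log n\to\infty$, choose $j\to\infty$ with $2^j\le\min\{b/2,\log n\}$. Then $\delta_j\le1/n$ and $Q=n^{o(1)}$, so \eqref{eq:CLT} holds, and $\cI_j\to\infty$.

Otherwise $M$ is bounded by a power of $n$ along a subsequence. Replacing $M$ by $M\lceil n\rceil$ only adds data and ensures that $\delta_0\to0$. Theorem~\ref{th:simulate} then gives $\df(\cC_j,\cD)\to0$ along the subsequence, for some fixed $j$. The experiment $\cC_j$ does not depend on $n$, and its laws are mutually absolutely continuous. Hence two distinct values of $\theta$ cannot be tested against each other with vanishing errors, and no estimator is consistent.
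\end{proof}

\appendix
\section{Proofs of the technical lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:models}]
In Model B, (A1) holds with $r=0$ and $\Gamma_{kk'}=\langle\rho_t,h_kh_{k'}\rangle$. By \eqref{eq:product}, the representation in (A2) holds with
\[
G(x)_{k,k'}=\tfrac12\big(x_{k-k'}+x_{k'-k}+x_{k+k'}-x_{-k-k'}\big).
\]
For $k,k'\in K_l$ this involves only coordinates in $K_{l+1}$. Conversely,
\begin{equation}\label{eq:invert}
x_{k+k'}=\tfrac12\big(G(x)_{k,k'}-G(x)_{-k,-k'}+G(x)_{k,-k'}+G(x)_{-k,k'}\big).
\end{equation}
So both inequalities in (A2) hold, with constants polynomial in $|K_{j+1}|\le(2^{j+2}R+1)^d$.

The total mass $Z_t=\langle\rho_t,1\rangle$ is a martingale with quadratic variation $n^{-1}\int_0^tZ_s\dd s$. After stopping, the BDG inequality shows that $z=\sup_{t\le T}\|Z_t\|_p$ satisfies $z\le1+Cp\sqrt{Tz}$. Hence $z\le Cp^2T$. Since $|\Gamma_{kk'}|\le2Z_t$ and $u_k(t)=\int_0^te^{-\mu_k(t-s)}\dd\cM_k(s)$, the norms in (A3) are polynomial in $p$, $T$ and $|K_{j+1}|$. The claim follows because $N\ge\max\{3,R\}$.

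In Model P we have $h_k'=kh_{-k}$, and It\^o's formula gives, for all $k\ne0$,
\[
\mathrm{d}u_k=-\frac{k^2}2u_k\dd t-\sum_{q\ne0}\theta_qq^2u_q\langle\rho_t,h_{-q}h_{-k}\rangle\dd t+\mathrm{d}\cM_k,\qquad\Gamma_{kk'}=\langle\rho_t,h_{-k}h_{-k'}\rangle .
\]
The initial value $u_k(0)$ vanishes unless $n$ divides $k$, and $|u_k(0)|\le\sqrt2$. Also $|\Gamma_{kk'}|\le2$ and $|u_k|\le\sqrt{2n}$. By variation of constants and the BDG inequality, $f(t)=\sup_k\|u_k(t)\|_{2p}$ satisfies
\[
f(t)\le Cp\sqrt T+2\sum_q\theta_qq^2\int_0^tf(s)\dd s .
\]
Gronwall's lemma bounds $f$ uniformly in $n$ and $\theta$. Now (A1) holds with
\[
r_k=-\sum_{q\neq0}\theta_qq^2u_q\langle\rho_t-\mathrm{d}x,h_{-q}h_{-k}\rangle .
\]
By \eqref{eq:product}, $\sqrt n\,\|r_k(t)\|_p\le2f(t)^2\sum_q\theta_qq^2(|q|+|k|)$, which proves (A3).

The map in (A2) is the one of Model B, applied to the vector $(qx_q)_q$ and read at the entry $(-k,-k')$. Since $R\ge2$, every element of $K_{l+1}$ is a sum of two elements of $K_l$. So \eqref{eq:invert} again gives the lower bound in (A2).
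\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
(a) By (A2), $n^{-1/2}|G(\chi(x))|\le Q^{3/2}n^{-1/4}$. On the convex set $\{\Sigma:I/2\le\Sigma\le2I\}$, the Cholesky map is Lipschitz for the Frobenius norm, with an absolute constant. Indeed, if $\Sigma=LL^\top$ varies smoothly, then $X=L^{-1}\dot L$ is lower triangular and $X+X^\top=L^{-1}\dot\Sigma L^{-\top}$. Hence $|X|\le|L^{-1}\dot\Sigma L^{-\top}|$. This gives the bounds on $L(x)-I$.

The rows of $L$ indexed by $K_l$ form the Cholesky factor of the $K_l\times K_l$ block of $\Sigma$. Thus \eqref{eq:triangular} follows from (A2), because $\chi$ is a contraction in each coordinate.

(b) Let $\tau=\inf\{t:|u(t)|\ge n^{1/4}\}\wedge T$. Since $\E\sup_t|u(t)|^4\lesssim1$, we have $\bP_\theta(\tau<T)\lesssim1/n$. Take an independent Brownian motion $\widetilde w$ and put
\[
w(t)=\int_0^{t\wedge\tau}L(u)^{-1}P_j\dd\cM+\widetilde w(t)-\widetilde w(t\wedge\tau).
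\]
By (A2) and L\'evy's theorem, $w$ is a Brownian motion. Let $\bar u=u$ on $[0,\tau]$. After $\tau$, keep the coordinates outside $K_j$ constant, and let $y=P_j\bar u$ solve $\mathrm{d}y=-\mu y\dd t+L(\bar u)\dd w$. This equation has Lipschitz coefficients. Then \eqref{eq:y} holds with $\bar r=\mathbf 1_{[0,\tau]}P_jr$. The bound on the increments follows from (A3), the boundedness of $L$, and $\mu\ge0$.

(c) We have $y(t)-U(t)=\int_0^te^{-\mu(t-s)}\big(\bar r\dd s+(L(\bar u)-I)\dd w\big)$, whose $L^2$ norm is $\lesssim n^{-1/4}$. On $\{\tau=T\}$ we have $y=P_ju$. The event $\{\tau<T\}$ contributes at most $(\|u(t)\|_4+\|U(t)\|_4)\,\bP_\theta(\tau<T)^{1/4}\lesssim n^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hell}]
Subtracting $\bar a\Delta$, we may assume that $\bar a=0$. Let $s_m=\Delta(1-2^{-m})$ and
\[
Z_m=\int_0^{s_m}(a_t\dd t+\sigma_t\dd w_t)+\sigma_{s_m}(w_\Delta-w_{s_m}),\qquad\pi_m=\Law(Z_m\mid\cF_0).
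\]
Put $h=\Delta2^{-m-1}$. Given $\cF_{s_{m+1}}$, the vectors $Z_m$ and $Z_{m+1}$ are Gaussian, with covariances $h\sigma_{s_m}\sigma_{s_m}^\top$ and $h\sigma_{s_{m+1}}\sigma_{s_{m+1}}^\top$. Their conditional means differ by
\[
\int_{s_m}^{s_{m+1}}\big(a_t\dd t+(\sigma_t-\sigma_{s_m})\dd w_t\big),
\]
which has second moment at most $4\kappa h^2$. By \eqref{eq:gauss} and the joint convexity of $H^2$, we get $\E H^2(\pi_m,\pi_{m+1})\le C\kappa\Delta2^{-m}$. Therefore
\[
\Big\|\sum_{m\ge0}H(\pi_m,\pi_{m+1})\Big\|_2\le C\sqrt{\kappa\Delta}.
\]
In particular, $\pi_m$ converges almost surely in Hellinger distance. Since $Z_m\to Z$, the limit is $\Law(Z\mid\cF_0)$. It remains to compare $\pi_0=\cN(0,\Delta\sigma_0\sigma_0^\top)$ with $\cN(0,\Delta I)$, again by \eqref{eq:gauss}.
\end{proof}

\subsection{Auxiliary facts}

The squared Hellinger distance $H^2(\pi,\pi')=\int(\sqrt{\mathrm{d}\pi}-\sqrt{\mathrm{d}\pi'})^2$ is jointly convex and is bounded by the Kullback--Leibler divergence. Consequently, in any dimension, if $hI/4\le\Sigma,\Sigma'\le4hI$, then
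\begin{equation}\label{eq:gauss}
H^2\big(\cN(a,\Sigma),\cN(a',\Sigma')\big)\le C\big(h^{-1}|a-a'|^2+h^{-2}|\Sigma-\Sigma'|^2\big).
\end{equation}
Let $\Pi,\Pi'$ be two laws of a finite sequence of random vectors. Let $\Pi_i,\Pi_i'$ be the corresponding conditional laws of the $i$-th vector given the previous ones. The bound on the variation distance by the Hellinger process (\cite{KLS}; see also \cite[Section V.4]{JS}) states that
\begin{equation}\label{eq:KLS}
d_{TV}(\Pi,\Pi')^2\le C\sum_i\E_\Pi H^2(\Pi_i,\Pi_i').
\end{equation}
Finally, the constant in the upper BDG inequality in $L^q$, $q\ge2$, is at most $Cq$, in both discrete and continuous time. For $q\le p\le4Q$ it is absorbed by the notation $\lesssim$.

\end{document}
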